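# Stable Gradients of Maxout Networks at Logarithmic Width and Limits to Parameter Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how wide a maxout network of depth $L$ must be for its input-output Jacobian to be well conditioned at initialization. The existing recommendation for units of rank $K$ is a width of at least $L/K$. We consider initializations that draw the units of a layer i.i.d., with sign-symmetric weights and exchangeable biases independent of the weights. For fixed input dimension at least two, the optimal width is $\Theta(L)$ if $K=2$ and $\Theta(\log L)$ if $K\ge3$. Our construction uses the dependence of the maxout Jacobian on the activations to correct random fluctuations. It gives a nearly isometric Jacobian simultaneously at almost all inputs in a cube, with width polynomial in the input dimension. We also show that with Gaussian weights and at least four inputs, width $\Omega(L)$ is necessary for every rank and every choice of biases independent of the weights.

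## 1 Introduction

We study how far the architecture recommendations for maxout networks can be improved by changing the parameter distribution. A rank-$K$ maxout unit (Goodfellow et al., 2013) returns the largest of $K$ affine functions of its input. Tseran & Montúfar (2023) analyzed the gradients of networks of such units under Gaussian initialization. For width $n$ and depth $L$, their moment bounds are exponential in $L/(nK)$, which led them to recommend $n\ge L/K$. They also found that the distribution of the Jacobian depends on the input, unlike in ReLU networks, and identified this as an obstacle to stable initialization. We show that the same dependence can be used to reduce the required width exponentially.

**Depth-to-width ratio.** For ReLU networks with i.i.d. symmetric weights and biases, Hanin (2018) proved that the fluctuations of the gradients are exponential in $L/n$, whatever the distributions. Hanin & Nica (2020) obtained the limiting law, and Hanin & Paouris (2021) described the singular values in the linear Gaussian case. Kogler et al. (2026) tuned the weight scale of narrow leaky ReLU networks to remove the exponential drift of the activations, but the fluctuations still grow with the depth. These results suggest that independently drawn units require a width proportional to the depth.

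**Parameter initialization.** Known ways around this restriction couple the units of a layer or modify the architecture. They include orthogonal weights (Saxe et al., 2014; Pennington et al., 2017), shared weights (Burkholz & Dubatovka, 2019), and batch normalization (Daneshmand et al., 2020; Meterez et al., 2024). We keep the plain architecture and i.i.d. units. We are not aware of an earlier initialization of this kind that keeps several input directions well conditioned at width $o(L)$.

**Reliable computation.** Our construction is related to the restoring circuits of von Neumann (1956). The closest result is that of Makur et al. (2020), who showed that a random layered circuit of logarithmic width can store a bit despite noise. We follow their strategy of combining attracting fixed points with concentration. Papadimitriou et al. (2016) obtained maps with several attracting fixed points from random AND/OR trees. In our setting the network must store several real numbers together with their derivatives, and the wires have random signs.

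**Contributions.** We obtain the following results.

- We prove **lower bounds on the width** that are linear in $L$ for rank two with any symmetric initialization (Theorem 3.1), and for Gaussian weights with any rank and any biases (Theorem 3.2).
- For $K\ge3$, we **construct an initialization** with a nearly isometric Jacobian at width $\mathrm{poly}(n_0)\log L$, where $n_0$ is the input dimension. Width $\mathrm{poly}(n_0)\log^2L$ suffices if all weight vectors must be independent (Theorem 3.3).
- We show that **logarithmic width is necessary** (Proposition 3.5), which determines the optimal order of the width for every rank (Corollary 4.1).

## 2 Preliminaries

**Architecture.** The network has $n_0$ inputs and $L$ hidden layers of width $n$. Its activations are $\mathbf x^{(0)}=\mathbf x$ and
$$x^{(l)}_i=\max_{k\in[K]}\big\{\langle W^{(l)}_{i,k},\mathbf x^{(l-1)}\rangle+b^{(l)}_{i,k}\big\}.$$
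The $K$ arguments of the maximum are the features of the unit. Its weights form a matrix with $K$ rows. We write $\|\cdot\|$ for the Euclidean and operator norms and $\preceq$ for the positive semidefinite order. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Symmetric initializations.** We call an initialization *symmetric* if the following conditions hold.

1. All units are independent, and those in the same layer are identically distributed.
2. The weight matrix of a unit has finite second moments, and its law is unchanged when any one column is negated.
3. The $K$ biases of a unit are exchangeable and independent of its weights.

The distributions may vary between layers. The Gaussian initialization of Tseran & Montúfar (2023) is symmetric. When the rows are i.i.d., exchangeability is no restriction, since permuting the biases at random does not change the law of the network function.

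**Input-output Jacobian and activation length.** Let $\overline W^{(l)}$ consist of the rows that attain the maxima in layer $l$. Each unit breaks ties by an independent uniformly random ordering of its features. Set
$$\mathbf J_l(\mathbf x)=\overline W^{(l)}\cdots\overline W^{(1)},\qquad G_l(\mathbf x)=\frac{n_0}{n}\mathbf J_l^T\mathbf J_l,\qquad A^{(l)}=\frac{\|\mathbf x^{(l)}\|^2}{n}.$$
For almost every input, $\mathbf J_l$ is the Jacobian of $\mathbf x\mapsto\mathbf x^{(l)}$. Append a linear layer with $n_{\rm out}$ outputs and i.i.d. $N(0,1/n)$ weights. For a unit vector $\mathbf u$, the resulting network $\mathcal N$ satisfies
$$\|\mathbf J_{\mathcal N}(\mathbf x)\mathbf u\|^2\overset{d}{=}\frac1{n_0}\chi^2_{n_{\rm out}}\cdot\mathbf u^TG_L(\mathbf x)\mathbf u,\tag{1}$$
with independent factors. Thus $G_L$ carries the whole effect of the depth.

**Stability.** For $\kappa>1$, an initialization is *$\kappa$-stable at $\mathbf x$* if $\mathbb E[G_L(\mathbf x)]\preceq\kappa I$ and
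$$\Pr\big(\kappa^{-1}I\preceq G_l(\mathbf x)\preceq\kappa I\ \text{ for all } l\in[L]\big)\ge\tfrac12 .$$
This is a quantitative form of dynamical isometry. Unlike an upper bound on moments, it also excludes that some input direction vanishes for a typical draw of the parameters.

## 3 Results

### 3.1 Initializations that Require Linear Width

**Theorem 3.1** (Rank two). *Let $K=2$. For every symmetric initialization and every input,*
$$\mathbb E[\det G_L]\le\prod_{j=1}^{n_0-1}\Big(1-\frac jn\Big)^{L}\det\mathbb E[G_L].$$
*The same holds for ReLU networks that satisfy conditions 1 and 2 and have symmetrically distributed biases independent of the weights. In both cases, $\kappa$-stability requires*
$$n\ge\frac{n_0(n_0-1)}{4n_0\log\kappa+2\log2}\,L .$$

The proof is in Appendix A.1. Its main step is that, for rank two, the second moments of the selected row do not depend on the activations. This fails for higher ranks, but Gaussian weights cannot take advantage of it.

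**Theorem 3.2** (Gaussian weights). *Let $n_0\ge4$ and let $K$ be arbitrary. Suppose the weights are independent, with law $N(0,\sigma_l^2)$ in layer $l$, where $\sigma_l>0$. The biases may have any joint law independent of the weights. Then, at every input,*
$$\mathbb E\big[\lambda_{\min}(G_L)^{1/2}\big]\le e^{-cL/n}\,\|\mathbb E[G_L]\|^{1/2}.$$
*In particular, $\kappa$-stability requires $n\ge cL/\log(2\kappa)$.*

We prove this in Appendix A.2. The argument starts from the decomposition of a weight vector along and across the current activation vector (Tseran & Montúfar, 2023, Theorem 3.3). The maximum affects only one direction, and a rank-one correction cannot cancel the fluctuations in three others.

### 3.2 An Initialization for Logarithmic Width

Let $\mathcal X$ be the set of $\mathbf x\in(-\frac14,\frac14)^{n_0}$ for which $|x_1|,\dots,|x_{n_0}|$ are distinct and nonzero. It has full measure in the cube. Other centered cubes are covered by rescaling the biases.

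**Theorem 3.3** (Rank at least three). *Let $K\ge3$, $n_0\ge2$ and $\varepsilon,\delta\in(0,\frac12)$.*

*(i) There is an absolute constant $C$ such that the following holds with $\kappa=(n_0/\varepsilon)^C$. If $n\ge\kappa\log(L/\delta)$, there is a symmetric initialization for which, with probability at least $1-\delta$, simultaneously for all $\mathbf x\in\mathcal X$,*
$$\|G_L(\mathbf x)-I\|\le\varepsilon\qquad\text{and}\qquad G_l(\mathbf x)\succeq\kappa^{-1}I\quad\text{for all } l\in[L].$$

*(ii) If $n\ge C(n_0,\varepsilon)\log(L/\delta)$, the conclusion can be strengthened to $\|G_l(\mathbf x)-I\|\le\varepsilon$ for all $l\in[L]$.*

*(iii) If $\log(L/\delta)$ is replaced by its square, both statements hold with all $nKL$ weight vectors independent.*

*In each case, every weight vector is uniform on the signed coordinate vectors $\pm\mathbf e_j$, and $G_l\preceq n_0I$ holds always. On the event above, $\mathbf x^TG_l\mathbf x/n_0\le A^{(l)}\le9$ for all $l$.*

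The entries of each weight vector are therefore uncorrelated, with mean zero and variance $1/\text{fan-in}$. In part (iii), the design consists entirely in the choice of the biases.

The proof is in Appendix B. Each unit holds a signed copy of one input coordinate, up to an additive constant. The diagonal of $G_l/n_0$ lists the fractions of units holding the different coordinates. For rank two these fractions fluctuate without a restoring force. For rank three the maximum favors some coordinates over others.

For example, take two coordinates and three independent features with zero biases. Suppose a fraction $q$ of the units holds the coordinate of smaller magnitude. The expected fraction in the next layer is
$$\Big(\frac{1+q}2\Big)^3-\Big(\frac{1-q}2\Big)^3=\frac{3q+q^3}4 .$$
To first order, the fraction of a rare coordinate is multiplied by $3/4$ when it has the smaller magnitude and by $3/2$ when it has the larger. If the order of the magnitudes is reversed between such layers, either coordinate gains a factor $9/8$ when rare. For rank two, both factors equal one. This resembles the maintenance of genetic diversity by alternating selection (Haldane & Jayakar, 1963). Most of the proof is devoted to stabilizing $n_0$ fractions at once at polynomial cost.

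**Remark 3.4** (Continuous distributions). Add independent $N(0,\sigma^2)$ noise to all parameters. The initialization remains symmetric and now has a density. At a fixed $\mathbf x\in\mathcal X$, the maximizing features of an unperturbed unit all have the same input gradient (Appendix B.1). By induction over the layers, the perturbed Jacobians converge almost surely to the unperturbed ones as $\sigma\to0$. The high-probability bounds at $\mathbf x$ therefore persist with arbitrarily small losses, for $\sigma$ small enough depending on $n$, $L$ and $\mathbf x$.

### 3.3 Necessity of Logarithmic Width

**Proposition 3.5** (All initializations with i.i.d. units). *Let $n_0\ge2$ and let $K$ be arbitrary. If an initialization satisfies condition 1 and is $\kappa$-stable at some input, then $n\ge\log L/\log(3\kappa)$.*

The proof is in Appendix A.3.

## 4 Implications to Initialization and Network Architecture

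**Corollary 4.1** (Optimal width). *Fix $n_0\ge2$ and $\kappa>1$. Let $n^*(K,L)$ be the least width at which some symmetric initialization is $\kappa$-stable at every point of $\mathcal X$. As $L\to\infty$,*
$$n^*(2,L)=\Theta(L),\qquad n^*(K,L)=\Theta(\log L)\quad\text{for } K\ge3,$$
*with constants independent of $K$.*

The proof is in Appendix B.6.

**Architecture recommendations.** For the conditioning of the Jacobian, the rank does not act through the ratio $L/K$. With Gaussian weights and $n_0\ge4$, the necessary width is linear in $L$ with a constant independent of $K$. With the best symmetric initialization, the entire gain in order occurs between $K=2$ and $K=3$.

**Moments of the gradients.** In the setting of Theorem 3.3, every $\mathbf x\in\mathcal X$, unit vector $\mathbf u$ and $t\ge1$ satisfy
$$(1-\delta)(1-\varepsilon)^t\le\mathbb E\big[(\mathbf u^TG_L\mathbf u)^t\big]\le(1+\varepsilon)^t+\delta n_0^t .$$
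By (1), any fixed number of moments of $\|\mathbf J_{\mathcal N}(\mathbf x)\mathbf u\|^2$ can be brought arbitrarily close to those of a network without hidden layers, at width $O(\log L)$. In comparison, the bound of Tseran & Montúfar (2023, Corollary 3.2) contains the factor $\exp\{t^2L/(nK)\}$.

## 5 Discussion

For sign-symmetric i.i.d. units, the restriction that the width be proportional to the depth holds for ReLU and rank-two maxout and fails from rank three on. A third feature lets the activations influence which gradients are passed on, and suitable biases turn this influence into a restoring force.

**Limitations.** Theorem 3.3 is an existence result, and we have not optimized its exponent. At initialization the network only transports its input coordinates. We control Jacobians with respect to the input and do not claim that Jacobians between hidden layers are well conditioned. We have not studied training or run experiments. The entries within a weight vector are uncorrelated but not independent.

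**Future work.** For independent weight vectors, a gap between $\log L$ and $\log^2L$ remains. We do not know whether width $o(L)$ is possible with i.i.d. non-Gaussian entries. We also do not know whether Proposition 3.5 holds when only the last layer is constrained.

# Appendix

Appendix A contains the lower bounds and Appendix B the construction. Throughout, $d=n_0$.

## A Lower Bounds on the Width

### A.1 Proof of Theorem 3.1

Consider a unit in layer $l$ with parameters $(w_1,w_2,b_1,b_2)$, and fix its input $v$. The map
$$(w_1,w_2,b_1,b_2)\mapsto(-w_1,-w_2,b_2,b_1)$$
preserves the parameter law and each $w_kw_k^T$. It negates the difference $\langle w_1-w_2,v\rangle+b_1-b_2$ of the two features. Since ties are broken uniformly, the selected row $\bar w$ satisfies
$$\mathbb E[\bar w\bar w^T]=\tfrac12\mathbb E[w_1w_1^T+w_2w_2^T]=:D_l .$$
This matrix does not depend on $v$, and it is diagonal by condition 2. For a ReLU, the map $(w,b)\mapsto(-w,-b)$ gives the same conclusion with $D_l=\frac12\mathbb E[ww^T]$.

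Put $D_{L+1}=(d/n)I$, $\mathbf J_0=I$ and $\Sigma_l=\mathbf J_l^TD_{l+1}\mathbf J_l$, so that $\Sigma_L=G_L$. Write $\mathbb E_{l-1}$ for expectation given the first $l-1$ layers. Under this conditioning, the rows $y_1,\dots,y_n$ of $\mathbf J_l$ are i.i.d. with second moment matrix $\Sigma_{l-1}$. Hence
$$\mathbb E_{l-1}[\Sigma_l]=\operatorname{tr}(D_{l+1})\,\Sigma_{l-1}.$$

We may assume $n\ge d$, since otherwise $G_L$ is singular and the product in the theorem is zero. Expanding the determinant gives the classical identity $\mathbb E_{l-1}[\det(y_1,\dots,y_d)^2]=d!\det\Sigma_{l-1}$ (see van der Vaart, 1965). Let $e_d$ denote the $d$th elementary symmetric polynomial of the diagonal entries. The Cauchy–Binet formula and Maclaurin's inequality give
$$\mathbb E_{l-1}[\det\Sigma_l]=d!\,e_d(D_{l+1})\det\Sigma_{l-1}\le\prod_{j=1}^{d-1}\Big(1-\frac jn\Big)\operatorname{tr}(D_{l+1})^d\det\Sigma_{l-1}.$$
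Iterating the last two displays proves the inequality. Under $\kappa$-stability it implies $\frac12\kappa^{-d}\le e^{-d(d-1)L/(2n)}\kappa^d$, which is the stated bound on $n$. ∎

### A.2 Proof of Theorem 3.2

We may assume $n\ge4$. We will average over rotations inserted between the layers, a device familiar from the study of Lyapunov exponents (Dedieu & Shub, 2003).

**Reduction to four dimensions.** Choose $Q_0\in\mathbb R^{d\times4}$ with orthonormal columns, the last three orthogonal to $\mathbf x$. Recursively and measurably, choose $Q_l\in\mathbb R^{n\times4}$ with orthonormal columns whose span contains the columns of $\overline W^{(l)}Q_{l-1}$. We can again take the last three columns orthogonal to $\mathbf x^{(l)}$. Define $M_l\in\mathbb R^{4\times4}$ by $\overline W^{(l)}Q_{l-1}=Q_lM_l$, and let $S_l$ be the lower right $3\times3$ block of $M_l^TM_l$.

The selection in layer $l$ depends on its weights only through their inner products with $\mathbf x^{(l-1)}$. Given the earlier layers and all biases, these are independent of the inner products with the last three columns of $Q_{l-1}$. Consequently, the matrices $S_l/\sigma_l^2$ are i.i.d. standard Wishart matrices with $n$ degrees of freedom.

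Let $s_1\ge s_2\ge s_3$ be the eigenvalues of $S_l$, and put
$$r_l=\min\{s_1/s_2,\ s_2/s_3\},\qquad\omega_l=\frac{4r_l}{(1+r_l)^2}=1-\Big(\frac{r_l-1}{r_l+1}\Big)^2 .$$
By the central limit theorem, $\sqrt n\,(S_l/(n\sigma_l^2)-I)$ converges in law to a symmetric Gaussian matrix with almost surely distinct eigenvalues. Also, $r_l>1$ almost surely for each $n\ge4$. Hence $\Pr(r_l\ge1+c/\sqrt n)\ge\frac12$ for all $n\ge4$, and
$$\mathbb E[\omega_l^{1/4}]\le e^{-c/n}.\tag{2}$$

**Inserting rotations.** Let $U_l=\operatorname{diag}(1,V_l)$, where the $V_l$ are independent uniform elements of $O(3)$, independent of the network. The orthogonal matrix $R_l=I+Q_l(U_l-I)Q_l^T$ fixes $\mathbf x^{(l)}$ and satisfies $R_lQ_l=Q_lU_l$.

Form a new network by multiplying every weight row of layer $l$ on the right by $R_{l-1}$. Conditionally on the biases, the tie-breaking orders and the $U$'s, this matrix is determined by the earlier layers. The new network therefore has the same law as the original. It also has the same activations and selected features, so its Jacobian satisfies
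$$\tilde{\mathbf J}_LQ_0=Q_LM_LU_{L-1}M_{L-1}\cdots M_1U_0 .$$

**Loss of volume.** Define $H_L=I$, $B_l=M_l^TH_lM_l$ and $H_{l-1}=\mathbb E_U[U_{l-1}^TB_lU_{l-1}]$, where $\mathbb E_U$ averages only over the rotations. Then
$$H_0=\mathbb E_U[Q_0^T\tilde{\mathbf J}_L^T\tilde{\mathbf J}_LQ_0],\qquad H_{l-1}=\operatorname{diag}\big((B_l)_{11},\ \tfrac13\operatorname{tr}(B_l')I_3\big),$$
where $B_l'$ is the lower right $3\times3$ block of $B_l$.

Each $H_l$ is a multiple of the identity plus a multiple of $\mathbf e_1\mathbf e_1^T$. Thus $B_l'=aS_l+a'vv^T$ for some $a\ge0$, $a'\in\mathbb R$ and $v\in\mathbb R^3$. Suppose $B_l'$ is nonsingular, so that $a>0$, and let $\lambda_1\ge\lambda_2\ge\lambda_3$ be its eigenvalues. If $a'\ge0$, interlacing gives $\lambda_1\ge as_1$ and $\lambda_3\le as_2$. If $a'\le0$, it gives $\lambda_1\ge as_2$ and $\lambda_3\le as_3$. In both cases $\lambda_1/\lambda_3\ge r_l$, so
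$$\det B_l'\le\omega_l\,\lambda_2\Big(\frac{\lambda_1+\lambda_3}2\Big)^2\le\omega_l\Big(\frac{\operatorname{tr}B_l'}3\Big)^3 .$$
The resulting bound is trivial when $B_l'$ is singular. By Fischer's inequality,
$$\det(M_l)^2\det H_l=\det B_l\le(B_l)_{11}\det B_l'\le\omega_l\det H_{l-1}.$$
Iterating and using the arithmetic–geometric mean inequality,
$$\lambda_{\min}(\tilde{\mathbf J}_L^T\tilde{\mathbf J}_L)^{1/2}\le\prod_l|\det M_l|^{1/4}\le\Big(\frac{\operatorname{tr}H_0}4\Big)^{1/2}\prod_l\omega_l^{1/8}.$$
We have $\mathbb E[\operatorname{tr}H_0]/4\le\|\mathbb E[\mathbf J_L^T\mathbf J_L]\|$. The Cauchy–Schwarz inequality and (2) now prove the first claim. Under $\kappa$-stability it gives $\frac12\kappa^{-1/2}\le e^{-cL/n}\kappa^{1/2}$, which proves the second. ∎

### A.3 Proof of Proposition 3.5

Given the earlier layers, the rows of $\mathbf J_l$ restricted to the first two input coordinates are i.i.d. vectors in $\mathbb R^2$. Let $m=\lfloor2\kappa\rfloor+1\le3\kappa$. Partition the plane into $m$ double sectors of angle $\pi/m$, assigning the origin to one of them. By convexity of $t\mapsto t^n$, all rows fall in the same double sector with probability at least $m^{1-n}$.

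On that event, let $\mathbf u$ be a unit bisector of the sector and $\mathbf v$ a perpendicular unit vector in the plane. Then
$$\mathbf v^TG_l\mathbf v\le\tan^2\Big(\frac\pi{2m}\Big)\mathbf u^TG_l\mathbf u,\qquad\tan\frac{\pi}{2m}\le\frac2m<\frac1\kappa .$$
This excludes $\kappa^{-1}I\preceq G_l\preceq\kappa I$. Stability thus requires $(1-m^{1-n})^L\ge\frac12$, which gives $L\le m^{n-1}$. ∎

## B The Construction

### B.1 Layers and Labels

We use two kinds of layers. Both satisfy conditions 1–3.

**Sampling layers.** Let $b=(b_1,\dots,b_r)$ with $r\le3$ and $b_k\in\{0,-\frac12,-1\}$. The $K$ rows of each unit are independent and uniform on the signed coordinate vectors. Its biases are a uniformly random permutation of $(b_1,\dots,b_r,-10,\dots,-10)$. We also allow $b$ to be drawn independently for each unit. A *copy layer* is the case $b=(0)$.

Suppose all inputs of the layer have absolute value below $3$. Then features with bias $-10$ never attain the maximum, and a unit outputs $\max_{k\le r}(Y_k+b_k)$. Here the $Y_k$ are independent, and each is a uniformly chosen input of the layer multiplied by a random sign.

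**Folding layers.** Each unit draws one uniform signed coordinate vector $w$. Its rows are $w,-w,w,\dots$ and all its biases are $-\frac12$. It outputs $|y|-\frac12$ for a uniformly chosen input $y$.

**Labels.** Every activation and every feature has the form $\pm x_j+k/2$ with $k\in\mathbb Z$. We call $j$ its *label*. Two different expressions of this form never have the same value on $\mathcal X$. Hence, for fixed parameters, the expression held by each unit is constant on each of the $2^dd!$ connected components of $\mathcal X$.

Fix a component and a point $\mathbf x$ in it, and renumber so that $|x_1|<\dots<|x_d|$. In a given layer, let $p_j$ be the fraction of units with label at most $j$, so $p_0=0$ and $p_d=1$. Then
$$G_l=d\,\operatorname{diag}(p_1-p_0,\dots,p_d-p_{d-1}).\tag{3}$$
In particular $G_l\preceq dI$. Since $|\pm x_j+k/2|\ge|x_j|$, we also have $A^{(l)}\ge\mathbf x^TG_l\mathbf x/d$. In the input layer, $p_j=j/d$. Our task is to keep returning $p_j$ to a small neighborhood of this value.

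### B.2 Effect of One Layer

Call a layer *even* if all its expressions have an integer constant term, and *odd* if all have constant term in $\frac12+\mathbb Z$. Fix $j\in[d-1]$ and $\theta_0\in(|x_j|,|x_{j+1}|)$. Put
$$(\theta,q)=(\theta_0,\ p_j)\ \text{ in even layers},\qquad(\theta,q)=(\tfrac12-\theta_0,\ 1-p_j)\ \text{ in odd layers}.$$
Thus $q$ is the fraction of units whose value is within distance $\theta$ of $\mathbb Z$.

Let $Y$ be the value of a uniformly chosen unit, multiplied by a random sign. Let $\mu$ be the law of the integer $Z=\lceil Y-\theta\rceil$, given the layer. Rounding commutes with maxima, as in the threshold decomposition of Wendt et al. (1986). For an integer vector $b$ and i.i.d. $Z_k\sim\mu$, define
$$\mathcal T_b\mu=\tfrac12\operatorname{Law}\big(\max_k(Z_k+b_k)\big)+\tfrac12\operatorname{Law}\big(\min_k(Z_k-b_k)\big).$$
For random $b$, we average this expression over $b$. For any finitely supported law $\nu$, write $q(\nu)=1-2\,\mathbb E_\nu[Z]$.

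**Lemma B.1** (Layer transition). *Consider an even or odd layer whose values have absolute value below $3$.*

*(a) $q(\mu)=q$.*

*(b) After a sampling layer with integer biases $b$, the new $\mu$ is an average of $n$ conditionally i.i.d. probability measures with mean $\mathcal T_b\mu$.*

*(c) If $b$ has one or two entries, then $q(\mathcal T_b\mu)=q$.*

*(d) If $\mu$ is supported on $\{0,1\}$, then*
$$q(\mathcal T_{(0,0,0)}\mu)=q-\tfrac14q(1-q^2),\qquad q(\mathcal T_{(0,0,-1)}\mathcal T_{(-1,-1)}\mu)=q+\tfrac1{16}q(1-q^2).$$

*Proof.* (a) The sum $\lceil y-\theta\rceil+\lceil-y-\theta\rceil$ equals $0$ if $\operatorname{dist}(y,\mathbb Z)<\theta$, and $1$ if $\operatorname{dist}(y,\mathbb Z)>\theta$.

(b) A new unit has value $\max_k(Y_k+b_k)$, whose negative is $\min_k(-Y_k-b_k)$. The $-Y_k$ have the same joint law as the $Y_k$. The map $y\mapsto\lceil y-\theta\rceil$ commutes with maxima, minima and integer shifts.

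(c) The case of one entry is immediate. For two entries, take expectations in
$$\max(Z_1+b_1,Z_2+b_2)+\min(Z_2-b_1,Z_1-b_2)=Z_1+Z_2 .$$

(d) Here $\mu(0)=(1+q)/2$ and $\mu(1)=(1-q)/2$. The first quantity is $\mu(0)^3-\mu(1)^3=(3q+q^3)/4$.

For the second, put $a_\pm=(1\pm q)^2/8$. The distribution function of $\mathcal T_{(-1,-1)}\mu$ has values
$$(F_{-2},F_{-1},F_0,F_1,F_2)=(0,\ a_+,\ \tfrac12,\ 1-a_-,\ 1).$$
Applying $\mathcal T_{(0,0,-1)}$ keeps the support in $\{-1,0,1,2\}$ and gives the distribution function
$$F_i'=\tfrac12\big[F_i^2F_{i+1}+1-(1-F_i)^2(1-F_{i-1})\big].$$
The new mean is $2-\sum_{i=-1}^1F_i'$. The second quantity therefore equals
$$\sum_{i=-1}^1\big[F_i^2F_{i+1}-(1-F_i)^2(1-F_{i-1})\big]=\tfrac94(a_+-a_-)-\tfrac12(a_+^2-a_-^2)=\tfrac98q-\tfrac1{16}q(1+q^2).\qquad∎$$

### B.3 Moving the Fractions

A *move* has a parity, even or odd, and a parameter $\gamma\in[-\frac1{16},\frac1{16}]$. It consists of three stages.

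1. Apply a sampling layer with $b=(0)$ or $b=(-\frac12)$, chosen to reach the required parity.
2. Apply a *reset*. This consists either of six folding layers or, in the *independent version*, of $m=\lceil\sqrt n\rceil$ sampling layers with $b=(0,-1)$.
3. Apply two sampling layers. If $\gamma\le0$, the first has $b=(0)$, and the second has $b=(0,0,0)$ with probability $4|\gamma|$ and $b=(0)$ otherwise. If $\gamma>0$, the first has $b=(-1,-1)$, and the second has $b=(0,0,-1)$ with probability $16\gamma$ and $b=(0)$ otherwise.

These layers do not depend on $j$ or $\mathbf x$. In the independent version, all weight vectors are independent.

**Lemma B.2** (One move). *Let $0<\xi<\frac12$. Suppose a move starts from an even or odd layer with all absolute values below $2$ and with $p_j=p\in[\xi,1-\xi]$. With conditional probability at least $1-\beta$, the following hold.*

- *All absolute values during the move are below $3$, and those in its last layer are below $2$.*
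- *Before the last layer, $p_j$ stays within $\xi$ of $p$.*
- *In the last layer, $p_j$ is within $\xi$ of*
$$p+\gamma p(1-p)(1+p)\ \text{ for an even move},\qquad p-\gamma p(1-p)(2-p)\ \text{ for an odd move}.\tag{4}$$

*Here $\beta=Ce^{-c\xi^2n}$ with folding layers, and $\beta=Cne^{-c\xi^2\sqrt n}$ in the independent version.*

*Proof.* After stage 1 all absolute values are below $5/2$. Both resets preserve this bound, since $Y_1\le\max(Y_1,Y_2-1)\le\max(Y_1,Y_2)$ and $\big||y|-\frac12\big|\le\max(|y|,\frac12)$.

**Fluctuations in stages 1 and 2.** Here $p_j$ is a martingale. In stage 1 and in folding layers, each unit inherits the label of a uniformly chosen input. For $b=(0,-1)$, use Lemma B.1(a)–(c). In each layer, $p_j$ is an average of $n$ conditionally independent indicators. By the maximal Azuma–Hoeffding inequality, it stays within $\xi/2$ of $p$ except with probability
$$2\exp\{-\xi^2n/(2m+2)\},$$
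where we take $m=6$ for folding layers.

**The reset leaves $\mu$ supported on $\{0,1\}$.** Six folding layers preserve the parity and bring every value into $[-\frac12,\frac12]$, so for them this is certain.

For the independent version, let $V(\mu)=\mathbb E_\mu[Z(Z-1)/2]$. Since $Z\in\{-2,\dots,3\}$,
$$\mu(Z\notin\{0,1\})\le V(\mu)\le3\,\mu(Z\notin\{0,1\}).$$
The pair $\big(\max(Z_1,Z_2-1),\min(Z_2,Z_1+1)\big)$ equals $(Z_1,Z_2)$ if $Z_2-Z_1\le1$, and $(Z_2-1,Z_1+1)$ otherwise. Hence
$$V(\mathcal T_{(0,-1)}\mu)=V(\mu)-\tfrac12\mathbb E(Z_2-Z_1-1)_+ .$$
Let $s=\mathbb E_\mu[Z]=(1-q)/2\le\frac12$. Jensen's inequality, applied once in $Z_1$ and once in $Z_2$, gives
$$\mathbb E(Z_2-Z_1-1)_+\ge\max\{(1-s)\mu(Z\ge2),\ s\mu(Z\le-1)\}\ge sV(\mu)/6 .$$

Let $\mathcal E_k$ be the event that $p_j$ has stayed within $\xi/2$ of $p$ through the $k$th reset layer, and let $V_k$ be the value of $V$ there. On $\mathcal E_k$ we have $s\ge\xi/4$, so
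$$\mathbb E[V_{k+1}\mathbf 1_{\mathcal E_{k+1}}]\le(1-\xi/48)\,\mathbb E[V_k\mathbf 1_{\mathcal E_k}].$$
A nonzero value of $V_m$ is at least $1/(2n)$. Therefore $\Pr(V_m>0,\ \mathcal E_m)\le6ne^{-\xi m/48}$.

**Stage 3.** Suppose $\mu$ is supported on $\{0,1\}$. Since it includes both signs of each value, all absolute values are below $1$. They remain below $2$ in the two layers of stage 3, where the laws are supported on $\{-1,0,1,2\}$.

By coupling, each $\mathcal T_b$ is $3$-Lipschitz in total variation. Apply Lemma B.1(b) and Hoeffding's inequality to the four atoms in each of the two layers. Except with probability $Ce^{-c\xi^2n}$, the values of $q$ in these layers are within $\xi/4$ of those obtained by applying the operators exactly. By Lemma B.1(c) and (d), the exact values are $q$ and $q+\gamma q(1-q^2)$, where $q$ is the value after the reset.

The map $q\mapsto q+\gamma q(1-q^2)$ is $\frac98$-Lipschitz on $[0,1]$, so the total error is at most $\frac98\cdot\frac\xi2+\frac\xi4<\xi$. Substituting $q=p$ or $q=1-p$ gives (4). ∎

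### B.4 A Restoring Map

Introduce the coordinate $z$ by $p=(1+\tanh z)/2$. We will use moves to approximate the four differential equations
$$\dot z=\pm1,\quad\dot z=\pm\tanh z,\qquad\text{that is,}\qquad\dot p=\pm2p(1-p),\quad\dot p=\pm2p(1-p)(2p-1).\tag{5}$$
Further vector fields can be obtained by conjugating flows, as is standard in control theory (Jurdjevic, 1997).

For $N\ge1$ and $\alpha\in\mathbb R$, let $\psi(z)=\operatorname{arsinh}(N\sinh(z-\alpha))$. This is translation by $-\alpha$, followed by the flow of $\dot z=\tanh z$ for time $\log N$. We call
$$z\mapsto\psi^{-1}(\psi(z)+t)$$
a *block*. It is a composition of five flows from (5), of total duration $2|\alpha|+2\log N+|t|$. It equals the time-$t$ flow of the vector field $1/\psi'(z)=k_N(z-\alpha)$, where
$$k_N(z)=\sqrt{N^{-2}+(1-N^{-2})\tanh^2z}.$$
Directly from this formula,
$$0<k_N\le1,\qquad|k_N'|\le1,\qquad0\le k_N(z)-|\tanh z|\le1/N.\tag{6}$$

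Let $\rho=\varepsilon/(4d)$. For $j\in[d-1]$, let $\zeta_j$ be the $z$-coordinate of $p=j/d$, and put $I_j=[\zeta_j-\rho,\zeta_j+\rho]$. Denote the endpoints of these intervals by $a_1,\dots,a_{2d-2}$. Since $p$ is a $\frac12$-Lipschitz function of $z$, the endpoints are at least $2\rho$ apart.

**Lemma B.3** (Prescribing signs). *For any signs $\sigma_i\in\{\pm1\}$, there is a function $f(z)=\sum_{r=1}^R\lambda_rk_{N_r}(z-\alpha_r)$ with $R\le6d$ and $\sigma_if(a_i)\ge\frac12$ for all $i$. It can be chosen to satisfy either of the following.*

*(a) $\sum_r|\lambda_r|\le Cd^2/\varepsilon$ and $|\alpha_r|+\log N_r\le C\log(d/\varepsilon)$.*

*(b) $|\alpha_r|+\log N_r\le\rho/4$.*

*Proof.* (a) Put $\Delta=\rho/3$, $N=\Delta^{-2}$ and
$$D(z)=\frac{k_N(z+\Delta)-2k_N(z)+k_N(z-\Delta)}{2\Delta}.$$
The function $|\tanh z|-|z|$ is twice continuously differentiable, with second derivative bounded by $1$ in absolute value. Together with (6), this gives
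$$\big|D(z)-(1-|z|/\Delta)_+\big|\le\frac\Delta2+\frac2{N\Delta}\le3\Delta .$$
Thus $f(z)=\sum_i\sigma_iD(z-a_i)$ satisfies $|f(a_i)-\sigma_i|\le6d\Delta\le\frac12$. The bounds on the parameters follow from $|\zeta_j|\le\frac12\log d$.

(b) It suffices to show that the vectors $(k_N(a_i-\alpha))_i$ with $N>1$ and $|\alpha|+\log N<\rho/4$ span $\mathbb R^{2d-2}$. Suppose $v$ is orthogonal to all of them. The function $\sum_iv_ik_N(a_i-\alpha)$ is real analytic in $(N,\alpha)$, so it vanishes for all $N>1$ and $\alpha\in\mathbb R$. Apply (a) with signs satisfying $\sigma_iv_i=|v_i|$. Then $0=\sum_iv_if(a_i)\ge\frac12\sum_i|v_i|$, so $v=0$. ∎

Choose $f$ with positive signs at the left endpoints and negative signs at the right endpoints. Put
$$\Lambda=\sum_r|\lambda_r|\ge\tfrac12,\qquad\eta=\frac{\rho}{4\Lambda^2}.$$
Then $\eta\le\rho$ and $\eta\Lambda\le\rho/2$. Let $\Phi$ be the composition of the $R$ blocks with parameters $N_r$, $\alpha_r$ and $t_r=\eta\lambda_r$.

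By (6), every composition of consecutive blocks is increasing, is $e^{\eta\Lambda}$-Lipschitz, and moves points by at most $\eta\Lambda$. Integrating the $1$-Lipschitz vector fields along these flows gives
$$|\Phi(z)-z-\eta f(z)|\le(\eta\Lambda)^2\le\eta/4 .$$
Each endpoint therefore moves inward by at least $\eta/4$, and by monotonicity
$$\Phi(I_j)\subseteq[\zeta_j-\rho+\eta/4,\ \zeta_j+\rho-\eta/4]\qquad\text{for all } j.\tag{7}$$

### B.5 Proof of Theorem 3.3

We use Lemma B.3(a) for part (i), Lemma B.3(b) for part (ii), and the independent version of the moves for part (iii). Let $\tau$ be the largest duration of a block.

**The initialization.** Fix a step size $h\le1/32$, to be specified below. Divide each of the five flows in a block into equal steps of length $h'\le h$. This takes at most $\tau/h+5$ steps per block. Implement each step by an even move followed by an odd move, with parameters
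$$(\pm\tfrac23h',\ \mp\tfrac23h')\ \text{ for }\dot z=\pm1,\qquad(\pm2h',\ \pm2h')\ \text{ for }\dot z=\pm\tanh z .$$
The layers implementing the $R$ blocks form a *cycle*, and we let $P$ be their number. The network consists of $\lfloor L/P\rfloor$ cycles followed by fewer than $P$ copy layers.

Call a move *successful* if the conclusions of Lemma B.2 hold for every $j$ with $\xi=h^2$. We show inductively that the hypotheses of that lemma hold as long as all earlier moves were successful.

**One block.** Write $z_j$ for the $z$-coordinate of $p_j$. Suppose a block starts with
$$|z_j-\zeta_j|\le2\rho\qquad\text{for all } j\in[d-1].\tag{8}$$
Then $|p_j-j/d|\le\rho$, so all gaps $p_j-p_{j-1}$ are at least $1/(2d)$.

The vector fields in (5) are polynomials in $p$ that vanish at $0$ and $1$. Their flows over time $t$, and the inverse flows, are $e^{Ct}$-Lipschitz on $[0,1]$. Along the exact solutions, the gaps therefore stay at least
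$$g=e^{-C\tau}/(2d).$$

By (4), two successful moves agree with the corresponding exact flow up to an error $Ch^2$. Within the step, $p_j$ changes by at most $Ch$. Summing the propagated errors shows that, in every layer of the block, $p_j$ is within
$$E=Che^{C\tau}$$
of the exact solution at the end of the last completed step. Here we take $C\ge1$.

Choose $h$ so that $E=g\eta/(24R)$. Then $h\le E\le\min\{1/32,\ g/4,\ \rho/2\}$. The actual gaps are at least $g/2\ge\xi$, which verifies the hypothesis on $p_j$ for the next move. The hypothesis on the values follows from the success of the previous move.

On $[g/2,1-g/2]$, the coordinate $z$ is a $(2/g)$-Lipschitz function of $p$. At the end of the block, each $z_j$ is thus within $\eta/(12R)$ of the exact image of its starting value.

**One cycle.** Suppose a cycle starts with $z_j\in I_j$ for all $j$, as the first cycle does. After any number of its blocks, the accumulated error is at most
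$$R\,e^{\eta\Lambda}\frac{\eta}{12R}\le\frac\eta4 .$$
Hence $|z_j-\zeta_j|\le\rho+\eta\Lambda+\eta/4\le2\rho$, which is (8) for the next block. By (7), the cycle ends with $z_j\in I_j$ for all $j$. This closes the induction.

**The last layers.** In the final copy layers, absolute values do not increase and each $p_j$ is a martingale. It changes by at most $\rho$, except with probability $2e^{-2n\rho^2/P}$.

**Conclusion.** Take a union bound over the components of $\mathcal X$, the indices $j$, and the first unsuccessful move. The total failure probability is at most
$$d\,2^dd!\,\big(L\beta+2e^{-2n\rho^2/P}\big).\tag{9}$$
Outside this event, all absolute values are below $3$, so $A^{(l)}\le9$. By (3), $G_l\succeq(dg/2)I$ for every $l$. In the last layer $|p_j-j/d|\le2\rho$, which gives $\|G_L-I\|\le4d\rho=\varepsilon$.

For part (i), we have $\tau\le C\log(d/\varepsilon)$. Hence $1/g$, $1/\eta$, $1/\xi$ and $P$ are at most $(d/\varepsilon)^C$. With $\beta=Ce^{-c\xi^2n}$, the bound (9) is at most $\delta$ once $n\ge(d/\varepsilon)^C\log(L/\delta)$.

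For part (ii), these quantities depend only on $d$ and $\varepsilon$, and $\tau\le\rho$. Within a block, the exact solution changes $p_j$ by at most $\rho/2$, and the error is at most $\rho/2$. Together with (8), this gives $|p_j-j/d|\le2\rho$ in every layer.

For part (iii), $P$ grows by a factor of at most $C\sqrt n$, and
$$\beta=Cne^{-c\xi^2\sqrt n}\le C\xi^{-4}e^{-c\xi^2\sqrt n/2}.$$
The same estimates therefore apply with $\sqrt n$ in place of $n$. ∎

### B.6 Proof of Corollary 4.1

The lower bounds are Theorem 3.1 and Proposition 3.5.

For $K\ge3$, choose $\varepsilon<\frac12$ with $1-\varepsilon\ge1/\kappa$ and $1+2\varepsilon\le\kappa$. Apply Theorem 3.3(ii) with $\delta=\varepsilon/d$. Since $G_L\preceq dI$ always, $\mathbb E[G_L]\preceq(1+2\varepsilon)I$, and the initialization is $\kappa$-stable.

For $K=2$, use only copy layers. The label fractions are martingales starting at $1/d$, so $\mathbb E[G_L]=I$. By the maximal Azuma–Hoeffding inequality, $\|G_l-I\|\le\varepsilon$ for all $l$, except with probability $2d\exp\{-2n\varepsilon^2/(d^2L)\}$. This is at most $\frac12$ for some $n=O(L)$. ∎
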